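# How much flatness can heat certify? Sharp bounds on isocapacitory saturation for convex decision regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Georgiev, Franken and Mukherjee measure the flatness of a decision boundary by comparing the probability $\psi$ that Brownian motion hits the error set with the size of that set. We determine how much this comparison can reveal when size means the Gaussian error rate $p$ and one side of the boundary is convex. A hyperplane gives $\psi=2p$. All our bounds are independent of the dimension.

First, let the correctly classified region be convex, and let $\varepsilon$ be the error mass outside the nearest supporting half-space. For fixed $p=\Phi(-a)\le 1/2$ and $\varepsilon=\Phi(-b)\to0$, the least possible deficit $2p-\psi$ is $(2+o(1))\Phi(-2a-b)$. Thus near-saturation forces flatness at an almost linear rate, and for $p<1/2$ a linear rate is impossible.

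Second, among convex regions symmetric about the data point, with $p$ below an absolute constant, slabs are the only maximizers of $\psi$. This is an exact form of Lévy's maximal inequality in the tail.

Third, for convex error sets we find the exact infimum of $\psi$ given $p$ and the adversarial margin.

Flatness is no longer forced if convexity is weakened to mean convexity, or if $p$ is replaced by the relative volume used in the original definition.

## 1 Introduction and background

The shape of a classifier's decision boundary near a data point governs its response to noise and to adversarial perturbations. Georgiev et al. (2021) proposed to probe this shape with heat. They run Brownian motion in $\mathbb R^n$ from the data point for time $t$ and record the probability $\psi$ of hitting the error set. They then form the **isocapacitory saturation** $\tau=\psi^{n/(n-2)}/\mu$, where $\mu$ is the relative error volume in the ball of radius $\sqrt{nt}$. Their model cases and experiments indicate that $\tau$ notices deviations from flatness which isoperimetry misses.

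We ask how far this can be taken: *if the saturation is close to its flat value, how flat must the boundary be?* Since $n$ is large in applications, the answer should not depend on it. We treat convex class regions, which include those of every multi-class linear classifier, and convex error sets.

**Background on the reflection bound.** Brownian motion leaves a convex set by time $t$ with probability at most twice the probability of being outside it at time $t$. For symmetric sets this is Lévy's inequality; for the argument with supporting half-spaces see Deleaval et al. (2018, §1.4.3). The factor 2 cannot be lowered. We are not aware of an earlier dimension-free stability theorem for this inequality, or of a determination of its symmetric extremizers at fixed Gaussian measure. The closest statement of the latter kind is the S-inequality of Latała and Oleszkiewicz (1999), in which slabs are extremal for dilations.

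**Background on stability estimates.** Ford et al. (2019) use Gaussian isoperimetry as a flatness test. Dimension-free stability of that inequality was proved by Mossel and Neeman (2015), improved by Eldan (2015), and made sharp by Barchiesi et al. (2017). There the deficit controls the *square* of the Gaussian distance to *some* half-space. We obtain almost the first power of the distance to the *supporting* half-space at the closest adversarial example. No isoperimetric deficit controls this distance uniformly in $n$ (Subsection 3.3).

**Additional related work.** Following the conditional Gaussian measure of a set along a Brownian path is an idea we take from Eldan (2015). Our result on convex error sets applies the rearrangement inequality of Borell (1985), in the form given by Neeman (2014). It also uses the Gaussian shift inequality behind randomized smoothing (Cohen et al., 2019). The heat-flow property of the helicoid used below is known (Magnanini et al., 2006).

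## 2 Contributions, context and paper outline

1. For convex class regions we prove a stability estimate for the Gaussian-normalized saturation. Slabs show that it is optimal, including the leading constant as $\varepsilon\to0$ (Theorem 3.1).
2. For symmetric convex class regions with small error rate we solve the extremal problem exactly (Theorem 3.2).
3. For convex error sets we obtain the optimal lower bound on $\psi$, and with it a margin certificate (Theorem 4.1).
4. With the volume normalization, a round ball can have exactly the same $\psi$, $\mu$ and $\tau$ as a hyperplane, while its margin is larger by a factor of order $\sqrt n$ (Proposition 3.3).

The quantitative curvature estimates of Georgiev et al. (2021, Appendix A.6) infer curvature from large $\tau$. We address the converse direction, which is the one needed to certify flatness.

Sections 3 and 4 contain the statements and ideas. Appendix A proves Theorems 3.1 and 3.2, and Appendix B proves the rest.

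## 3 Motivation and main ideas

### 3.1 Geometry seen through Brownian motion

**Notation.** By translation and scaling, the data point is $0\in\mathbb R^n$ and the running time is $1$. Let $B$ be standard Brownian motion and $\gamma$ the standard Gaussian measure. Let $\varphi,\Phi$ be the standard normal density and distribution function, and put $Q=1-\Phi$ and $R=Q/\varphi$.

The **error set** $E$ is closed, has positive measure and does not contain $0$. Its complement $K$ is the **class region**. Define

$$p=\gamma(E)=Q(a),\qquad d=\operatorname{dist}(0,E),\qquad \sigma=\inf\{s:B_s\in E\},\qquad \psi=\mathbb P(\sigma\le1).$$

We call $d$ the **margin**.

**Normalization.** We use the Gaussian saturation $\tau_\gamma$ and its deficit $\delta$:

$$\tau_\gamma=\psi/p,\qquad \delta=2p-\psi .$$

A half-space has $\tau_\gamma=2$, which is also the limit of its $\tau$ as $n\to\infty$ at fixed margin. Proposition 3.3 explains why we replace $\mu$ by $p$.

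### 3.2 An isocapacitory perspective on convex class regions

Let $K$ be convex. The supporting half-space $H\subset E$ at a nearest point of $E$ has measure $Q(d)$. We measure non-flatness by

$$\varepsilon=\gamma(E\setminus H)=p-Q(d)=Q(b).$$

It vanishes exactly when $E=H$.

**Theorem 3.1.** *Let $K$ be convex, with $p\le1/2$ and $\varepsilon>0$. In every dimension,*

$$\delta\ \ge\ \frac{Q(2a+b)}{5120}. \tag{1}$$

*If $\varepsilon\le p/5$, then also $\delta\ge Q(2d+b)/10$.*

*Let $\Delta(p,\varepsilon)$ be the infimum of $\delta$ over all dimensions and all convex class regions with the given $p\le 1/2$ and $\varepsilon$. Then $\Delta(p,\varepsilon)\le4Q(2a+b)$ for $0<\varepsilon\le p/2$. For fixed $p$ and $\varepsilon\to0$,*

$$\Delta(p,\varepsilon)=(2+o(1))\,Q(2a+b)=(2+o(1))\,\varepsilon\, e^{-2a(a+b)}. \tag{2}$$

Since $b\sim\sqrt{2\log(1/\varepsilon)}$, the optimal modulus is $\varepsilon^{1+o(1)}$. For $p<1/2$ it is $o(\varepsilon)$.

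Now let $K=-K$. The slab $\{|x_1|<u\}$ has $p=2Q(u)$. By the classical method of images, its deficit is

$$D(p)=4\sum_{k\ge1}(-1)^{k+1}Q((2k+1)u)\ \le\ 4Q(3u). \tag{3}$$

Thus $D(p)=p^{9+o(1)}$ as $p\to0$.

**Theorem 3.2.** *There is an absolute constant $p_0>0$ such that, in every dimension, every symmetric convex class region with $p=2Q(u)\le p_0$ satisfies*

$$\psi\ \le\ 2p-D(p)=\mathbb P\Big(\max_{s\le1}|\langle B_s,e_1\rangle|\ge u\Big),$$

*with equality only for slabs. Without the restriction $p\le p_0$, one still has $\delta\ge D(p)/40$ and $\delta\ge p^9/20$.*

We do not compute $p_0$, and we do not know whether slabs are exactly extremal for every $p$.

**Main ideas.** As the particle moves, we track the conditional error mass not explained by the best supporting half-space. This is a supermartingale whose expectation at the exit time is $\delta/2$. We may therefore delay the stopping until the particle reaches $H$, a time that depends on one coordinate only.

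If that time is early, the other coordinates have had little time to move. Convexity then shows that changing the half-space explains only part of $E\setminus H$. The remainder is seen by paths that first visit $H$ and then end in $E\setminus H$. In the worst case these paths travel a distance $2d+b$.

### 3.3 The extra information given by heat diffusion

Write $x=(x_1,w)$, fix $0<k<d$, and consider the paraboloids

$$K_n=\{x_1<d-k|w|^2/(n-1)\}.$$

Their margin is $d$ once $n-1\ge2kd$. By the law of large numbers, $p\to Q(d-k)$. With $W$ standard Gaussian in $\mathbb R^{n-1}$, their Gaussian perimeter is

$$\mathbb E\left[\varphi\Big(d-\frac{k|W|^2}{n-1}\Big)\sqrt{1+\frac{4k^2|W|^2}{(n-1)^2}}\right]\longrightarrow\varphi(d-k).$$

So the isoperimetric deficit tends to zero, while $\varepsilon\to Q(d-k)-Q(d)>0$. By Theorem 3.1, $\delta$ stays bounded away from zero. This gives a precise meaning to the extra sensitivity reported by Georgiev et al.

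### 3.4 Model decision boundaries: balls and helicoids

With the volume normalization, even exact saturation says little about convex regions.

**Proposition 3.3.** *Fix $\mu_0\in(0,1/4)$. There is $c>0$ such that for all large $n$ there are two class regions, a half-space and a Euclidean ball, which both have $\mu=\mu_0$ and have equal $\psi$, hence equal $\tau$. The margin of the half-space tends to $Q^{-1}(\mu_0)$. The margin of the ball is at least $c\sqrt n$.*

Convexity also cannot be replaced by a sign condition on the mean curvature. The helicoid $\{x_1\sin x_3=x_2\cos x_3\}$ is a minimal surface. A half-turn about the ruling through any of its points exchanges its two sides. A particle on the helicoid therefore ends on either side with probability $1/2$. By the strong Markov property, $\psi=2p$ for every data point off the surface and every running time.

## 4 Adversarial margins in terms of hitting probabilities

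For a convex class region, $d\ge a$ and $Q(d)=p-\varepsilon$. So Theorem 3.1 determines the margin: for fixed $p\le1/2$ and $\delta\to0$,

$$0\le d-a\le\delta\exp\Big((2a+o(1))\sqrt{2\log(1/\delta)}\Big).$$

By (2), the coefficient $2a$ is optimal.

For a convex *error set* we have $d\le a$ instead, and $p$ alone gives no positive lower bound on $d$. The hitting probability can supply one.

**Theorem 4.1.** *Let $E$ be convex, and let $X$ be one-dimensional standard Brownian motion. Then*

$$\psi\ \ge\ \mathbb P\big(X_s\ge d+(a-d)\sqrt s\ \text{ for some }s\le1\big). \tag{4}$$

*For all $0<d\le a$, the right side is the infimum of $\psi$ over all dimensions and all convex error sets with these parameters. Moreover,*

$$R(d)\le(\tau_\gamma-1)\,R(a). \tag{5}$$

Since $R$ is decreasing, (5) bounds the margin of the classifier itself from below, with no smoothing. For example, $p=1\%$ and $\tau_\gamma\le2.2$ imply $d>1.8$, while the flat value is $a\approx2.33$.

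## References

- M. Barchiesi, A. Brancolini, V. Julin. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. *Ann. Probab.*, 2017.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- L. Deleaval, O. Guédon, B. Maurey. Dimension free bounds for the Hardy–Littlewood maximal operator associated to convex sets. *Ann. Fac. Sci. Toulouse Math.*, 2018.
- R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.
- N. Ford, J. Gilmer, N. Carlini, E. D. Cubuk. Adversarial examples are a natural consequence of test error in noise. *ICML*, 2019.
- B. Georgiev, L. Franken, M. Mukherjee. Heating up decision boundaries: isocapacitory saturation, adversarial scenarios and generalization bounds. *ICLR*, 2021. arXiv:2101.06061.
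- R. Latała, K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 1999.
- R. Magnanini, J. Prajapat, S. Sakaguchi. Stationary isothermic surfaces and uniformly dense domains. *Trans. Amer. Math. Soc.*, 2006.
- E. Mossel, J. Neeman. Robust dimension free isoperimetry in Gaussian space. *Ann. Probab.*, 2015.
- J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.*, 2014.

## Appendix A: Hitting estimates and saturation for convex class regions

Throughout this appendix $K$ is convex. We assume $p\le1/2$ only where stated. Rotate so that $H=\{x_1\ge d\}$, put $F=E\setminus H$, and write $B=(X,W)$. The variables $Z,Z'$ are independent standard normals, independent of $B$.

We use three standard facts.

- $Q$ is log-concave, so $R$ is decreasing.
- For $u>0$, the function $uR(u)=\int_0^\infty e^{-v-v^2/(2u^2)}dv$ is increasing. Hence $R(3u)\ge R(u)/3$.
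- Gaussian isoperimetry (Borell, 1975): if $g$ is 1-Lipschitz and $\gamma(g>u)\le Q(z)$, then $\gamma(g>u+v)\le Q(z+v)$ for $v\ge0$.

### A.1 A supermartingale for the deficit

The set $E$ is the union of the closed half-spaces $L=\{\langle\nu_L,x\rangle\ge c_L\}$, $|\nu_L|=1$, that it contains. The function

$$\rho(x)=\sup_{L\subset E}\big(\langle\nu_L,x\rangle-c_L\big)$$

is convex and 1-Lipschitz. It equals $-\operatorname{dist}(x,E)$ on $\overline K$ and is positive elsewhere.

For a Borel set $A$, let $M_s(A)=\mathbb P(B_1\in A\mid\mathcal F_s)$, where $(\mathcal F_s)$ is the Brownian filtration. For $s<1$ set

$$M_s=M_s(E),\qquad N_s=\sup_{L\subset E}M_s(L)=\Phi\big(\rho(B_s)/\sqrt{1-s}\big).$$

As a supremum of martingales, $N$ is a submartingale. Since $\gamma(\partial K)=0$, both processes tend almost surely to $1_E(B_1)$ as $s\to1$, and $\mathbb P(\sigma=1)=0$. Thus $M-N$ is a bounded, continuous, nonnegative supermartingale that vanishes at time 1.

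On $\{\sigma<1\}$ we have $N_\sigma=1/2$. Also $p=\mathbb E[M_\sigma;\sigma<1]$. Optional stopping gives, for every stopping time $\theta\ge\sigma$,

$$\delta=2\,\mathbb E[M_\sigma-N_\sigma;\,\sigma<1]\ \ge\ 2\,\mathbb E[M_\theta-N_\theta;\,\theta<1]. \tag{6}$$

**Restarting.** Suppose $Q(d)\le\eta p$ for some $0<\eta<1$. Define

$$T=\sigma\wedge1\wedge\inf\{s<1:N_s\ge\eta M_s\},\qquad \delta_T=2M_T-\mathbb P(\sigma\le1\mid\mathcal F_T).$$

Then

$$p=\mathbb EM_T,\qquad\delta=\mathbb E\delta_T. \tag{7}$$

By continuity and the strong Markov property, almost surely one of the following holds.

- **(i)** $T=1$ and $M_T=\delta_T=0$.
- **(ii)** $T<\sigma\wedge1$. The error set $(E-B_T)/\sqrt{1-T}$ has convex complement, measure $M_T$ and deficit $\delta_T$. Its nearest half-space has measure exactly $\eta M_T$.
- **(iii)** $T=\sigma<1$, $\eta M_T\ge1/2$ and $\delta_T=2M_T-1$.

For $\eta=1/3$, case (iii) is impossible. For $\eta=4/5$, it gives $\delta_T\ge1/4$.

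### A.2 The main hitting estimate

Put $g(w)=\rho(d,w)$, $V=g(W_1)$ and $\omega=\Phi-\frac12$. The function $g$ is nonnegative, convex and 1-Lipschitz, with $g(0)=0$. Since $\rho$ is 1-Lipschitz,

$$F\supset\{(x_1,w):d-g(w)<x_1<d\}. \tag{8}$$

In this subsection we assume

$$\varepsilon\le Q(d)/4,\qquad\text{or}\qquad d\ge3\ \text{ and }\ \varepsilon\le2Q(d). \tag{$*$}$$

The ratio $Q(d-0.7)/Q(d)$ increases with $d$. It exceeds $3/2$ at $d=0$ and $5$ at $d=3$. So $(*)$ gives $Q(d-0.7)-Q(d)\ge2\varepsilon$. By (8), it follows that $\mathbb P(V>0.7)\le1/2$.

**Lemma A.1.** *Assume $(*)$. For $0<s<1$ and $t=1-s$,*

$$\mathbb E\,\omega\big(g(W_s)/\sqrt t\big)\le\kappa(s)\,\mathbb E\,\omega\big(V/\sqrt t\big),\qquad \kappa(s)=\min\Big\{1,\ \tfrac52\,\omega\big(\tfrac32\sqrt{s/t}\big)\Big\}.$$

Note that $\kappa$ is nondecreasing, $\kappa(0+)=0$ and $\kappa(1/3)<0.9$.

*Proof.* Put $c_1=\sqrt{s/t}$ and $c_2=1/\sqrt t$. Convexity gives $g(\sqrt s\,w)\le\sqrt s\,g(w)$, so the left side is at most $\mathbb E\omega(c_1V)$. This proves the bound with factor 1.

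Let $U=0.7+|Z|$. We claim that $h(u)=\mathbb P(V>u)/\mathbb P(U>u)$ is nonincreasing on $[0,\infty)$. This is clear on $[0,0.7]$. For $u\ge0.7$ with $\mathbb P(V>u)=Q(z)>0$, isoperimetry gives $z\ge u-0.7$. Isoperimetry and log-concavity then give, for $v\ge0$,

$$\frac{\mathbb P(V>u+v)}{\mathbb P(V>u)}\le\frac{Q(z+v)}{Q(z)}\le\frac{Q(u-0.7+v)}{Q(u-0.7)}=\frac{\mathbb P(U>u+v)}{\mathbb P(U>u)},$$

which proves the claim.

We have $\mathbb E\omega(cV)=\int_0^\infty c\varphi(cu)\mathbb P(V>u)\,du$, and likewise for $U$. The function $c_1\varphi(c_1u)/(c_2\varphi(c_2u))$ is increasing. Apply Chebyshev's integral inequality to this function and $h$, with the measure $c_2\varphi(c_2u)\mathbb P(U>u)\,du$. It yields

$$\mathbb E\omega(c_1V)\le\frac{\mathbb E\omega(c_1U)}{\mathbb E\omega(c_2U)}\,\mathbb E\omega(c_2V).$$

Since $\omega$ is concave on $[0,\infty)$ and $\mathbb EU<3/2$, the numerator is at most $\omega(3c_1/2)$. Since $Z'+Z$ and $Z'-Z$ are independent, the denominator is at least

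$$\mathbb E\omega(U)=\tfrac12-\mathbb P(Z'>0.7+|Z|)=\tfrac12-Q(0.7/\sqrt2)^2>\tfrac25.\qquad\square$$

**Proposition A.2.** *Assume $(*)$ and $\varepsilon>0$. For $0<s<1$ and $v\in\mathbb R$,*

$$\delta\ge2(1-\kappa(s))\;\Phi\Big(\frac{s(2d+b)-d}{\sqrt{s(1-s)}}\Big)\,Q(2d+b), \tag{9}$$

$$\delta\ge\tfrac15\,Q\big((3-v)d/\sqrt2\big)\;\gamma(F\cap\{x_1\ge vd\}). \tag{10}$$

*Proof.* Let $\theta=\inf\{s:X_s=d\}$. Then $\theta\ge\sigma$, and $\theta$ is independent of $W$. Given $\theta=s<1$, the conditional mean of $M_\theta-N_\theta$ is

$$m(s)-\mathbb E\,\omega\big(g(W_s)/\sqrt t\big),\qquad\text{where } t=1-s,\quad m(s)=\mathbb P\big((d+\sqrt tZ,W_1)\in F\big). \tag{11}$$

By (8), $m(s)\ge\mathbb E\omega(V/\sqrt t)$. So by Lemma A.1, the quantity (11) is at least $(1-\kappa(s))m(s)$. Inequality (6) and the monotonicity of $\kappa$ now give, for every $s\in(0,1)$,

$$\delta\ge2(1-\kappa(s))\,\mathbb P(\theta\le s,\ B_1\in F). \tag{12}$$

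Given $B_1=z$, the process $X_r$ is a standard Brownian bridge plus $rz_1$. Hence $\mathbb P(\theta\le s\mid B_1=z)$ is a nondecreasing function of $z_1$. Considering only time $s$ shows that it is at least

$$\Phi\big((sz_1-d)/\sqrt{s(1-s)}\big). \tag{13}$$

Taking $s=1/3$ in (12) and (13) proves (10).

By the same monotonicity, among sets of measure $Q(b)$ the probability in (12) is smallest for $\{x_1\le-b\}$. Reflection at time $\theta$ gives

$$\mathbb P(\theta\le s,\ X_1\le-b)=\mathbb P(\theta\le s,\ X_1\ge2d+b).$$

Applying (13) to the right side proves (9). $\square$

### A.3 Proof of Theorem 3.1

**Step 1: $\varepsilon\le p/5$.** Here $(*)$ holds and $b\ge d$. So (9) with $s=1/3$ gives, for any $p$,

$$\delta\ge Q(2d+b)/10. \tag{14}$$

If $p\le1/2$, then $0\le a\le d\le b$ and $(d-a)\varphi(d)\le Q(b)$. Therefore

$$\log\frac{Q(2a+b)}{Q(2d+b)}=\int_{2a+b}^{2d+b}\frac{du}{R(u)}\le\frac{2(d-a)}{R(3b)}\le\frac{6(d-a)}{R(b)}\le\frac{6\varphi(b)}{\varphi(d)}\le6. \tag{15}$$

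Since $e^6<512$, this proves (1) in this case.

**Step 2: $\varepsilon\ge p/5$.** Define $\Lambda$ on $[0,1/2]$ by $\Lambda(Q(u))=Q(3u)$ and $\Lambda(0)=0$. It is increasing and convex, because $\Lambda'(Q(u))=3e^{-4u^2}$. The inequality $R(3u)\ge R(u)/3$ shows that $\Lambda(q)/q^9$ is nonincreasing. We claim that for any $p$,

$$\varepsilon\ge p/5\quad\Longrightarrow\quad\delta\ge\Lambda(p/2)/10\ge p^9/20. \tag{16}$$

The second inequality follows by comparing $\Lambda(q)/q^9$ at $q=p/2$ and $q=1/2$.

For the first, suppose that $\varepsilon=p/5$. Log-concavity gives

$$Q\big((2d+b)/3\big)\ge Q(d)^{2/3}Q(b)^{1/3}=(16/125)^{1/3}p>p/2,$$

so (14) gives the claim. In general, restart with $\eta=4/5$. In each of the cases (i)–(iii) we then have $\delta_T\ge\Lambda(M_T/2)/10$. Now (7) and Jensen's inequality prove (16).

For $p\le1/2$ we have $\Lambda(p/2)\ge2^{-9}\Lambda(p)=2^{-9}Q(3a)$. Since $b\ge a$, this completes the proof of (1).

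**Step 3: optimality.** Given $0<\varepsilon\le p/2\le 1/4$, take $K=\{-b<x_1<d\}$ with $Q(d)=p-\varepsilon$. Then $b\ge d>0$, so $K$ has the required parameters. By inclusion–exclusion, $\delta$ is the probability that $X$ visits both $d$ and $-b$ by time 1. Summing over the two possible orders gives

$$\delta\le2Q(2d+b)+2Q(d+2b)\le2Q(2a+b)+2Q(a+2b).$$

This is at most $4Q(2a+b)$, and it is $(2+o(1))Q(2a+b)$ as $\varepsilon\to0$.

Conversely, fix $p$ and $s$, and let $\varepsilon\to0$. Then $d\to a$ and $b\to\infty$. The factor $\Phi(\cdot)$ in (9) tends to 1, and by (15) so does $Q(2d+b)/Q(2a+b)$. Thus

$$\liminf_{\varepsilon\to0}\frac{\Delta(p,\varepsilon)}{Q(2a+b)}\ge2(1-\kappa(s)).$$

Letting $s\to0$ proves the first equality in (2). The second follows from $R(u)\sim1/u$. $\square$

### A.4 Regions without a dominant face

The exponent 9 in (16) improves when no half-space carries more than a third of the error.

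**Proposition A.3.** *There is an absolute constant $c>0$ such that $Q(d)\le p/3$ implies $\delta\ge cp^{8.9}$.*

*Proof.* By restarting with $\eta=1/3$ and using Jensen's inequality, it suffices to treat $Q(d)=p/3$. By (16), it suffices to treat small $p$.

Suppose, for a contradiction, that there is a sequence of regions, in any dimensions, with

$$p\to0,\qquad Q(d)=p/3,\qquad\delta\le p^{8.9}.$$

All estimates below hold far enough along this sequence. In particular $(*)$ holds, and $Q(kd)=p^{k^2+o(1)}$ for each fixed $k>0$.

**Step 1: $F$ lies opposite $H$.** Let $G=\{x_1\le-0.97d\}$, so that $\gamma(G)\le p^{0.94}$. Apply (10) with $v=0$ and with $v=-0.97$. Since $3.97^2/2<7.9$, we get

$$\xi:=\gamma(F\cap\{x_1\ge0\})\le p^{4.4+o(1)},\qquad\gamma(F\setminus G)=o(p).$$

**Step 2: removing $H$.** Let $E_+$ and $E_-$ be the complements of the open convex sets $K-[0,\infty)e_1$ and $K+[0,\infty)e_1$, respectively. Then $H\subset E_+$, and $E=E_+\cup E_-$ by convexity.

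On each line parallel to $e_1$, the set $E_+\cap E_-$ is empty or the whole line. On each such line, $E_+\cap F$ is empty or an interval with right endpoint $d$. In both cases at least a third of the Gaussian mass of the section lies in $[0,d)$. Hence both sets have measure at most $3\xi$.

The union of these two sets contains the symmetric difference of $E_-$ and $F$. Therefore

$$p_-:=\gamma(E_-)=(\tfrac23+o(1))p,\qquad\gamma(E_-\setminus G)=o(p).$$

The union bound for hitting probabilities gives $\delta\ge\delta(E_+)+\delta(E_-)-2\gamma(E_+\cap E_-)$. Since $\delta(E_+)\ge0$,

$$\delta(E_-)\le p^{4.4+o(1)}. \tag{17}$$

**Step 3: restarting for $E_-$.** Every half-space in $E_-$ has measure at most $p/3\le\frac45p_-$. Restart with $\eta=4/5$, where $M$, $T$ and $\delta_T$ now refer to $E_-$. Under the probability measure $\widetilde{\mathbb P}=(M_T/p_-)\,\mathbb P$ we have

$$\widetilde{\mathbb P}\Big(M_T<\frac p{100}\Big)\le\frac1{50},\qquad \widetilde{\mathbb E}\,\frac{M_T(G)}{M_T}\le2p^{-0.06},\qquad \widetilde{\mathbb E}\,\frac{M_T(E_-\setminus G)}{M_T}=o(1).$$

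Write $q=M_T$. By Markov's inequality, with $\widetilde{\mathbb P}$-probability at least $1/2$,

$$q\ge p/100,\qquad M_T(G)\le10p^{-0.06}q,\qquad M_T(E_-\setminus G)\le q/20. \tag{18}$$

We show next that (18) implies $\delta_T/q\ge(p/100)^{3.2}$. By (7), this gives $\delta(E_-)\ge\frac12p_-(p/100)^{3.2}$. That quantity has order $p^{4.2}$, which contradicts (17).

**Step 4: the deficit after restarting.** Case (i) is excluded by (18), and in case (iii) we have $\delta_T\ge1/4$. In case (ii) with $q\ge p^{0.4}$, (16) gives $\delta_T/q\ge p^{3.2}/20$.

There remains case (ii) with $q<p^{0.4}$, so that $q\to0$ uniformly. Let $E'$ and $G'$ be the images of $E_-$ and $G$ under $x\mapsto(x-B_T)/\sqrt{1-T}$. Rotate so that the nearest half-space of $E'$ is $H'=\{x_1\ge d'\}$. Then $Q(d')=4q/5$, and $F'=E'\setminus H'$ has measure $q/5$. Write

$$G'=\{\nu_1x_1+\langle\nu',w\rangle\ge h\},\qquad\nu_1^2+|\nu'|^2=1.$$

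By (18), $Q(h)\le10q^{0.85}$. Since $0.92^2<0.85$, this gives $h\ge0.92d'$.

Also by (18), $G'$ contains at least $15/16$ of the mass of $H'$. Under $\gamma(\cdot\mid H')$, the variable $\nu_1(x_1-d')+\langle\nu',w\rangle$ has second moment bounded by an absolute constant. Hence $\nu_1d'\ge h-O(1)$. It follows that $\nu_1\ge0.91$ and $|\nu'|\le0.415$.

On $G'\cap\{x_1<d'/2\}$ we have $\langle\nu',w\rangle\ge0.42d'$. So this set has measure at most $Q(1.01d')=o(q)$, and

$$\gamma(F'\cap\{x_1\ge d'/2\})\ge q/5-q/20-o(q)\ge q/10.$$

The set $E'$ satisfies $(*)$. Applying (10) to it with $v=1/2$ gives

$$\delta_T/q\ge q^{25/8+o(1)}\ge q^{3.2}\ge(p/100)^{3.2}.\qquad\square$$

### A.5 Proof of Theorem 3.2

Symmetry gives $-H\subset E$, so $\varepsilon\ge p/2$. By (3), $D(p)\le4\Lambda(p/2)$. The assertions for general $p$ therefore follow from (16).

Now let $p$ be small. Every $o(1)$ below is uniform over regions and dimensions as $p\to0$.

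**Case I: $Q(d)\le p/3$.** Proposition A.3 gives $\delta\ge cp^{8.9}>D(p)$.

**Case II: $Q(d)>p/3$.** Then $(*)$ holds. Put

$$S=\{|x_1|<d\}\supset K,\qquad A=S\setminus K,\qquad \zeta=\gamma(A)=p-2Q(d)<p/3.$$

We use (6) with $\theta=\inf\{s:|X_s|=d\}$. By symmetry, the conditional mean of $M_\theta-N_\theta$ given $\theta=s$ is again (11). With $t=1-s$,

$$m(s)=Q(2d/\sqrt t)+m_A(s),\qquad m_A(s)=\mathbb P\big((d+\sqrt tZ,W_1)\in A\big).$$

By (8), $\mathbb P(V>2d)\le\zeta/\gamma(S)\le2\zeta$. Using (8) again,

$$m_A(s)\ge\mathbb E\,\omega\big(\min(V,2d)/\sqrt t\big)\ge\mathbb E\,\omega(V/\sqrt t)-2\zeta\,Q(2d/\sqrt t).$$

So by Lemma A.1, the quantity (11) is at least

$$(1-2\zeta)\,Q(2d/\sqrt t)+(1-\kappa(s))\,m_A(s).$$

The equality in (6), applied to the slab $S$, reads

$$D(p-\zeta)=2\,\mathbb E\big[Q(2d/\sqrt{1-\theta});\ \theta<1\big].$$

By (13) applied to $X$ or $-X$, we also have $\mathbb P(\theta\le1/3\mid B_1=z)\ge Q(3d/\sqrt2)$ for every $z$. Combining these facts,

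$$\begin{aligned}\delta&\ge(1-2\zeta)D(p-\zeta)+\tfrac15\,\mathbb P(\theta\le1/3,\ B_1\in A)\\&\ge D(p-\zeta)+\zeta\Big[\tfrac15Q(3d/\sqrt2)-2D(p-\zeta)\Big].\end{aligned}$$

The bracket equals $p^{4.5+o(1)}$.

On the other hand, differentiating the alternating series (3) gives $D'(2Q(u))\le6e^{-4u^2}$ for $u\ge1$. Hence $D(p)-D(p-\zeta)\le\zeta\,p^{8+o(1)}$.

For $p$ below an absolute constant we conclude that $\delta\ge D(p)$, with strict inequality unless $\zeta=0$. If $\zeta=0$, the open convex sets $K\subset S$ have equal measure, so $K=S$. $\square$

## Appendix B: Convex error sets and model cases

### B.1 Proof of Theorem 4.1

We use two known results.

- **Shift inequality** (a case of the Neyman–Pearson lemma). If $\gamma(A)=Q(a)$, then $\gamma(A+v)\ge Q(a+|v|)$.
- **Rearrangement** (Borell, 1985; Neeman, 2014). Let $Y_1,\dots,Y_k$ be the values, at finitely many times, of the stationary Ornstein–Uhlenbeck process with marginal $\gamma$. Among Borel sets $A_i$ of prescribed Gaussian measures, $\mathbb P(Y_i\in A_i\text{ for all }i)$ is maximized by half-spaces $\{x_1<c_i\}$.

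**The lower bound.** Choose $y\in E$ with $|y|=d$. For $\lambda\ge1$, convexity gives $\lambda E\supset E+(\lambda-1)y$. Taking $\lambda=1/\sqrt s$, the shift inequality yields

$$\gamma(K/\sqrt s)\le\Phi\big(a-d+d/\sqrt s\big),\qquad0<s\le1.$$

In logarithmic time, $B_s/\sqrt s$ is a stationary Ornstein–Uhlenbeck process. So for any $s_1,\dots,s_k\in(0,1]$, rearrangement gives

$$1-\psi\le\mathbb P\big(X_{s_i}<d+(a-d)\sqrt{s_i}\ \text{ for all }i\big).$$

Let the times increase to a dense set. The curve $d+(a-d)\sqrt s$ is locally Lipschitz for $s>0$, so a Brownian path that touches it before time 1 almost surely crosses it at once. A touch at time 1 has probability zero. This proves (4). It also shows that $\max_{s\le1}(X_s-(a-d)\sqrt s)$ has no atom at $d$.

**Sharpness.** Take the cones

$$E_n=\{x_1\ge d+k_n|w|/\sqrt{n-1}\},$$

with $k_n\ge0$ chosen so that $\gamma(E_n)=Q(a)$. Each has margin $d$. By Doob's inequality, $|W_s|^2/(n-1)\to s$ uniformly on $[0,1]$ in probability. Hence $k_n\to a-d$, and $\psi(E_n)$ tends to the right side of (4).

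**The certificate.** Since $\sqrt s\le(1+s)/2$, the curve in (4) lies below the line $\alpha+\beta s$, where $\alpha=(a+d)/2$ and $\beta=(a-d)/2$. The Bachelier–Lévy formula for the probability of reaching this line gives

$$\psi\ge Q(\alpha+\beta)+e^{-2\alpha\beta}Q(\alpha-\beta)=p+\varphi(a)R(d).$$

Dividing by $p=\varphi(a)R(a)$ proves (5). $\square$

### B.2 Proof of Proposition 3.3

Put $a_0=Q^{-1}(\mu_0)>0$. For $\lambda\ge0$ let

$$f_\lambda(x)=x_1+\lambda\,\frac{|x|^2-n}{\sqrt{2n}},\qquad K_\lambda=\{f_\lambda<h_n(\lambda)\},$$

where $h_n(\lambda)$ is chosen so that $\mu=\mu_0$. The region $K_0$ is a half-space, and $K_\lambda$ is a ball for $\lambda>0$.

For $x$ uniform in the ball of radius $\sqrt n$, the coordinate $x_1$ converges in law to $N(0,1)$, and $n-|x|^2$ is bounded in probability. So $h_n(\lambda)\to a_0$ uniformly for bounded $\lambda$. In particular, the margin of $K_0$ tends to $a_0$ and its hitting probability tends to $2\mu_0$.

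Now fix $\lambda>0$. We have

$$f_\lambda(B_s)=Y_s-\lambda\sqrt{n/2}\,(1-s),$$

where $Y$ is a martingale with $\mathbb EY_s^2=s+\lambda^2s^2$. Apply Doob's inequality to $Y$ on $[0,1]$ and to its increments on $[1-n^{-1/4},1]$. This shows that $\max_{s\le1}f_\lambda(B_s)-f_\lambda(B_1)\to0$ in probability.

By the central limit theorem, $f_\lambda(B_1)$ converges in law to $N(0,1+\lambda^2)$. The hitting probability for $K_\lambda$ therefore tends to $Q(a_0/\sqrt{1+\lambda^2})$.

As $\lambda$ runs over $(0,\infty)$, this limit runs over $(\mu_0,1/2)$, which contains $2\mu_0$. Choose $0<\lambda_1<\lambda_2$ whose limits lie on opposite sides of $2\mu_0$. For fixed $n$, the centre, radius and hitting probability of $K_\lambda$ depend continuously on $\lambda>0$. So for all large $n$, some $\lambda\in[\lambda_1,\lambda_2]$ gives exactly the same $\psi$ as $K_0$.

Finally, if $c>0$ is small enough in terms of $\lambda_1$, then $f_\lambda(x)<0<h_n(\lambda)$ whenever $|x|\le c\sqrt n$. The margin of this ball is therefore at least $c\sqrt n$. $\square$
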